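# Gaussian Mixtures in the Parisi Solution and Tricritical Points of Spin Glasses in Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the onset of ferromagnetism in infinite-range even mixed $p$-spin Ising glasses with a Curie–Weiss coupling and independent symmetric random fields of finite variance. We prove that the second spatial derivative of the solution of the Parisi equation is always a mixture of centred Gaussians. This gives a condition on the field distribution alone that is necessary and sufficient for the onset to be continuous in all these models, at all positive temperatures and for all Gaussian broadenings of the field. For a trimodal field with weight $p_0$ at the origin, the condition is exactly $p_0\ge p_0^*=2(e^{3/2}+2)^{-1}$. For the Sherrington–Kirkpatrick model with unbroadened peaks, the true threshold is strictly smaller. In particular, the zero-temperature fourth-order critical point predicted at $p_0^*$ by the replica-symmetric approximation is absent. For sufficiently small $p_0$, we prove that this model has tricritical points at positive temperature inside the region of full replica-symmetry breaking, close to the Almeida–Thouless instability.

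## 1. Introduction

Random fields and frustrated bonds are two basic ways in which quenched disorder opposes ferromagnetism. This paper concerns the order of the ferromagnetic transition when both are present.

In the mean-field random-field Ising model, the order depends on the field distribution. Gaussian fields give a continuous transition [1], while bimodal fields produce a tricritical point and a first-order line [2,3]. For the trimodal distribution

$$\nu=p_0\delta_0+\tfrac12(1-p_0)(\delta_{h_0}+\delta_{-h_0}),\tag{1.1}$$

the tricritical point is lost near $p_0=1/4$ [4]. These results come from an explicit free energy.

No explicit free energy is available for the Sherrington–Kirkpatrick (SK) model beyond the Almeida–Thouless (AT) line [5]. There one must use the Parisi formula [6,7], a convex minimization over probability measures [8]. Lopatto has recently shown that in a uniform field the minimizer is supported on an interval, with a positive density when that interval is nondegenerate [9]. Chen gave a variational formula for the model with a Curie–Weiss term [10]. Without random fields, the ferromagnetic boundary has been located and the onset proved continuous [11,12].

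The SK model with discrete random fields was studied in the replica-symmetric (RS) approximation in [13,14], and with broadened peaks in [15]. For the law (1.1), de Araújo, Nobre and da Costa [14] found that the first-order part of the boundary disappears at

$$p_0^*=2(e^{3/2}+2)^{-1}\approx0.30856,$$

through a fourth-order critical point at zero temperature. That point and the low-temperature tricritical points lie where the RS solution is unstable. They left open whether such features survive replica-symmetry breaking (RSB).

Here we address this question in the exact solution. Theorem 1 represents every solution of the Parisi equation as a mixture of zero-temperature RS solutions. Theorem 2 deduces a criterion for a continuous onset, for any symmetric field of finite variance. Theorem 3 shows that $p_0\ge p_0^*$ forces continuity in every even mixed $p$-spin model, and that the SK threshold is strictly lower. Theorem 4 constructs tricritical points with full RSB in the SK model, for small $p_0$ and near the AT instability. Section 2 defines the model, Section 3 contains the statements and proofs, and Section 4 concludes.

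## 2. The Model and Parisi Formalism

For spins $S_i=\pm1$, let

$$\mathcal H=-H_N(S)-\frac{J_0}{2N}\Big(\sum_iS_i\Big)^2-\sum_ih_iS_i .\tag{2.1}$$

Here $H_N$ is a centred Gaussian process with covariance $N\xi(N^{-1}\sum_iS_iS_i')$. The function $\xi$ is an even polynomial with nonnegative coefficients and $\xi(0)=0$. The SK model is $\xi(q)=J^2q^2/2$. The fields are independent copies of a variable $h$ with a symmetric law $\nu$ of finite variance. We allow $T\ge0$ and assume $T+\xi'(1)>0$.

Let $F(x)$ be minus the limiting free energy per spin when $J_0=0$ and a uniform field $x$ is added. It is even and 1-Lipschitz. It is also continuous in the parameters, uniformly in $x$, and nondecreasing in $T$. For $J_0>0$, minus the free energy is

$$\max_x\,\big[F(x)-x^2/2J_0\big],\tag{2.2}$$

and the magnetization concentrates on the values $x/J_0$ given by the maximizers [10]. The usual proof splits the partition function according to the $N+1$ values of the magnetization and uses concentration. It applies to every $\nu$ considered here, and at $T=0$.

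Let $M(J_0)$ be the largest of these magnetizations. Order sets in at the coupling $J_c$ given by

$$\frac1{2J_c}=\sup_{x>0}\frac{F(x)-F(0)}{x^2}.$$

The onset is *first order* if the supremum is attained, for then $M(J_c)>0$. Otherwise it is *continuous*, and $M\to0$ as $J_0\downarrow J_c$. We shall see that $\chi=\lim_{x\to0}2[F(x)-F(0)]/x^2$ exists in $(0,\infty)$. Hence the onset is continuous exactly when

$$F(x)-F(0)<\tfrac12\chi x^2\qquad\text{for all }x>0.\tag{2.3}$$

For $T>0$ and a probability measure $\mu$ on $[0,1]$, put $\zeta(q)=\mu([0,q])/T$. Let $\Phi_\mu$ solve the Parisi equation

$$\partial_q\Phi+\tfrac12\xi''\big[\Phi_{yy}+\zeta(\Phi_y^2-1)\big]=0,\qquad\Phi(1,y)=T\ln2\cosh(y/T).\tag{2.4}$$

In this normalization the Parisi formula [7] reads

$$F(x)=\min_\mu\mathbb E\phi_\mu(h+x),\qquad\phi_\mu=\Phi_\mu(0,\cdot)+\tfrac12\int_0^1(1-q)\xi''\zeta\,dq.\tag{2.5}$$

We use the following standard facts [7,8,16].

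- The functional in (2.5) is convex in $\mu$. Its minimizer, the Parisi measure, is unique when $\xi\ne0$.
- The function $u=\partial_y\Phi_\mu$ is odd and increasing in $y$, and $|u|\le1$. For fixed $T>0$, its spatial derivatives are bounded uniformly in $\mu$.
- $\Phi_\mu$ is a uniform limit of solutions for finitely supported measures.
- If $dY=\xi''\zeta u\,dq+\sqrt{\xi''}\,dB$, with $B$ a Brownian motion, then $u(q,Y_q)$ is a martingale.

Finally, let $Z$ be standard normal and let $\gamma_s$ be the centred Gaussian density of variance $s$. Put

$$\psi_s(y)=\mathbb E|y+\sqrt sZ|,\qquad e_s=\psi_s'=\operatorname{erf}(y/\sqrt{2s}).$$

Then $\partial_s\psi_s=\frac12\psi_s''=\gamma_s$. The function $x\mapsto\mathbb E\psi_{J^2}(h+x)$ is the zero-temperature RS approximation to $F$ used in [14].

## 3. Results and Discussion

### A. The mixture theorem

**Theorem 1.** *For every $\xi$, every $T>0$, every $\mu$ and every $q\in[0,1]$, there is a probability measure $\lambda$ on $(0,\infty)$ such that*

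$$\Phi_\mu(q,y)=\int\psi_s(y)\,\lambda(ds),\qquad\partial_y^2\Phi_\mu(q,y)=2\int\gamma_s(y)\,\lambda(ds).$$

Thus $\Phi_{yy}$ is completely monotone in $y^2$ and has a positive Fourier transform. Its monotonicity and log-convexity in $y^2$, which appear in [9], are the first consequences.

*Proof.* Let $\mathcal M$ be the set of functions $c+\int\psi_s\,d\lambda$, where $c\in\mathbb R$ and $\lambda$ is a probability measure on $[0,\infty)$ with $\int\sqrt s\,d\lambda<\infty$. This set is convex, consists of 1-Lipschitz functions, and is preserved by convolution with $\gamma_r$.

It is also closed under uniform limits. Indeed, $c$ is the limit of $f(y)-|y|$ at infinity, so $f(0)-c$ controls $\int\sqrt s\,d\lambda$. The measures are therefore tight, and one passes to the limit in $f'=\int e_s\,d\lambda$.

The terminal condition belongs to $\mathcal M$, because the logistic law is a Gaussian scale mixture [17]. Explicitly, $\frac12\operatorname{sech}^2$ has Fourier transform $\prod_{n\ge1}(1+k^2/4n^2)^{-1}$. Hence

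$$T\ln2\cosh(y/T)=\mathbb E\psi_{T^2\Sigma}(y),\qquad\Sigma=\sum_n\frac{E_n}{2n^2},\qquad\mathbb E\Sigma=\frac{\pi^2}{12},\tag{3.1}$$

where the $E_n$ are independent standard exponentials.

Where $\zeta>0$ is constant, (2.4) is solved, up to an additive constant, by the semigroup

$$\mathcal S_\tau f=\zeta^{-1}\ln\big(\gamma_\tau*e^{\zeta f}\big).$$

It therefore suffices to show that $\mathcal S_\tau$ preserves $\mathcal M$.

We first express the nonlinear term through the functions $\psi_s$. For $a,a'>0$ and independent standard normals $Z_1,Z_2$,

$$1-e_a(y)e_{a'}(y)=\mathbb P\big(\max(aZ_1^2,a'Z_2^2)>y^2\big).$$

In polar coordinates, as in Craig's formula [18], this equals

$$\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{y^2}{2\max(a\cos^2\theta,\,a'\sin^2\theta)}\Big)d\theta .$$

Take the maximum as the integration variable, and set $\underline a=aa'/(a+a')$. We obtain

$$1-e_ae_{a'}=\sqrt{\frac2\pi}\left[\int_{\underline a}^a\frac{\gamma_s\,ds}{\sqrt{a-s}}+\int_{\underline a}^{a'}\frac{\gamma_s\,ds}{\sqrt{a'-s}}\right].$$

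By Fubini's theorem, the first integral equals $\int_0^\infty\big(\psi_a-\psi_{\max(\underline a,\,a-\ell^{-2})}\big)d\ell$.

For $g=c+\int\psi_a\,d\lambda\in\mathcal M$ with $\lambda$ carried by $[r,\infty)$, $r>0$, define

$$g^\ell=c+\iint\psi_{\max(\underline a,\,a-\ell^{-2})}\,\lambda(da)\lambda(da')\in\mathcal M .$$

Integrating the last identity, and using $\psi_a-\psi_s\le(a-s)/\sqrt a$ for $s\le a$, gives

$$\tfrac12(g'^2-1)=\sqrt{\frac2\pi}\int_0^\infty(g^\ell-g)\,d\ell,\qquad0\le g-g^\ell\le\frac1{\ell^2\sqrt r}.\tag{3.2}$$

Now let $f\in\mathcal M$ and $f_r=\gamma_r*f$. Since $f$ is 1-Lipschitz, the cumulant expansion gives

$$\mathcal S_\varepsilon f=f_\varepsilon+\frac\zeta2\operatorname{Var}f(y+\sqrt\varepsilon Z)+O(\varepsilon^{3/2}),$$

uniformly in $y$ and $f$. The variance equals $\int_0^\varepsilon\gamma_{\varepsilon-r}*(f_r'^2)\,dr$.

Apply (3.2) to $g=f_r$, and truncate the integral over $\ell$ at the value $R$ defined by $\zeta\sqrt{2/\pi}\,\varepsilon R=1$. The truncation costs at most $2\zeta\sqrt\varepsilon/R=O(\varepsilon^{3/2})$. The terms $f_\varepsilon$ then cancel, leaving

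$$\mathcal S_\varepsilon f=\frac{\zeta\varepsilon}2+\frac1{\varepsilon R}\int_0^\varepsilon\!\!\int_0^R\gamma_{\varepsilon-r}*(f_r)^\ell\,d\ell\,dr+O(\varepsilon^{3/2}).$$

The main term is an average of elements of $\mathcal M$, and it belongs to $\mathcal M$.

The semigroup does not increase uniform distances. After $n$ steps of length $\tau/n$, the function $\mathcal S_\tau f$ is therefore within $O(n^{-1/2})$ of $\mathcal M$. So it lies in $\mathcal M$.

It remains to identify the constant. Comparison for (2.4) gives

$$|y|\le\Phi_\mu(q,y)\le\mathbb E\psi_{\xi'(1)+T^2\Sigma}(y),\tag{3.3}$$

so the constant is zero. Since $\Phi_\mu$ is smooth, $\lambda$ has no atom at zero. ∎

### B. The order of the transition

Put $\rho_s=\nu*\gamma_s$ and

$$\Delta_s(x)=\mathbb E\psi_s(h+x)-\mathbb E\psi_s(h)-\rho_s(0)x^2=2\int_0^x(x-y)\,[\rho_s(y)-\rho_s(0)]\,dy.$$

A *profile* at temperature $T\ge0$ is a uniform limit of functions $\phi_{\mu_n}$, where $\mu_n$ minimizes (2.5) at some field $x_n$ and some temperature $T_n>0$, with $T_n\to T$. Every profile satisfies $F(x)\le\mathbb E\phi(h+x)$ for all $x$.

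**Lemma 1.** *Every profile has the form $c+\int\psi_s\,d\lambda$, where*

$$0\le c\le C,\qquad\int s\,d\lambda\le\xi'(1)+\frac{\pi^2T^2}{12},\qquad\int s^{-j}d\lambda\le C_j\quad(j\ge1).\tag{3.4}$$

*The constants do not depend on $\nu$. For the SK model they are uniform on $J^2+T^2=1$. There is a profile with $\mathbb E\phi(h)=F(0)$ for which $\chi=2\int\rho_s(0)\,d\lambda$ and*

$$F(x)-F(0)-\tfrac12\chi x^2\le\int\Delta_s(x)\,\lambda(ds)\qquad\text{for all }x.\tag{3.5}$$

*Proof.* It suffices to prove (3.4) for minimizers. The first-moment bound follows from (3.3) and $\int(\psi_s(y)-|y|)\,dy=s$. Testing (2.5) with $\delta_1$ gives

$$c+\mathbb E|h+x|\le F(x)\le\mathbb E|h+x|+T\ln2+\sqrt{\xi'(1)}.\tag{3.6}$$

This bounds $c=\frac12\int(1-q)\xi''\zeta\,dq$. If $\xi\ne0$, monotonicity of $\zeta$ then gives $\zeta(q)\le C(q)$ for each $q<1$, uniformly as $T\to0$.

On $0\le q\le1/2$, the function $u$ thus solves a viscous Burgers equation with a bounded coefficient, and $|u|\le1$. Parabolic smoothing bounds all derivatives of $u(0,\cdot)$. When $T$ stays away from zero, the standard derivative bounds apply instead. One of these two cases applies uniformly at each point of $J^2+T^2=1$. Since $|\phi^{(2j+2)}(0)|$ is a positive multiple of $\int s^{-j-1/2}d\lambda$, we obtain (3.4).

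The profiles are therefore compact, with convergence of all derivatives. For each $x$, some profile $\phi_x$ satisfies $F(x)=\mathbb E\phi_x(h+x)$. We now argue as in the zero-field case [12]. Choose $x_n\to0$ realizing the lower limit of $[F(x)-F(0)]/x^2$, with $\phi_{x_n}\to\phi$. Then $\mathbb E\phi(h)=F(0)$, and

$$F(x_n)-F(0)\ge\mathbb E\phi_{x_n}(h+x_n)-\mathbb E\phi_{x_n}(h)=\tfrac12x_n^2\,\mathbb E\phi''(h)+o(x_n^2).$$

On the other hand, $F(x)-F(0)\le\mathbb E\phi(h+x)-\mathbb E\phi(h)$ for all $x$. Hence $\chi=\mathbb E\phi''(h)$, and (3.5) follows. ∎

We also need two tail bounds. The martingale property gives $1-\phi_\mu'(y)=\mathbb E[1-u(q,Y_q)]$ when $Y_0=y$. Take $q=1$, or take $q<1$ and use $u(q,z)\le0$ for $z\le0$. Bounding the drift shows that, for $y\ge0$, every profile satisfies

$$1-\phi'(y)\ge\tfrac12e^{-2(y+\xi'(1)/T)/T}\qquad(T>0),\tag{3.7}$$

$$1-\phi'(y)\ge\mathbb P\Big(y+C(q)\xi'(q)+\sqrt{\xi'(q)}\,Z\le0\Big)\qquad(\xi\ne0,\ 0<q<1).\tag{3.8}$$

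By (3.7), $\lambda$ has unbounded support when $T>0$.

**Theorem 2.** *Let $\nu$ be symmetric with finite variance.*

*(a) Suppose $\Delta_s(x)\le0$ for all $s,x>0$. Then the onset is continuous for every $\xi$ and every $T>0$. If the inequality is always strict, the onset is also continuous at $T=0$, for every $\xi\ne0$.*

*(b) Suppose $\Delta_s(x)>0$ for some $s,x>0$. Then, for the field law $\nu*\gamma_s$, the onset is first order whenever $T+\xi'(1)>0$ is small enough.*

Broadening the field by $\gamma_{\sigma^2}$ replaces $\Delta_s$ by $\Delta_{s+\sigma^2}$. The condition in (a) is thus necessary and sufficient for continuity to hold for all $\xi$, all $T>0$ and all $\sigma\ge0$.

*Proof.* (a) For fixed $x$, we have $s^{3/2}\rho_s''(y)\to\gamma_1''(0)<0$ as $s\to\infty$, uniformly for $|y|\le x$. So $\Delta_s(x)<0$ for large $s$. The right side of (3.5) is therefore negative in both cases, which is (2.3).

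(b) Let $T+\xi'(1)\to0$. By (3.4), $\lambda\to\delta_0$, so $\chi\to2\rho_s(0)$. By (3.6), $F(x)\to\mathbb E\psi_s(h+x)$, where $h$ has law $\nu$. The left side of (3.5) tends to $\Delta_s(x)>0$. ∎

The strict condition holds when $\nu$ is unimodal or has a nonnegative characteristic function. In either case $\rho_s$ is analytic, nonconstant and maximal at the origin. This covers every field that is a difference of two independent, identically distributed variables, such as the staggered field on a two-site cell of a diluted antiferromagnet [19].

### C. The trimodal distribution

Let $I_s(h_0,x)$ denote $\Delta_s(x)$ for the law $\frac12(\delta_{h_0}+\delta_{-h_0})$, and let $D_s(x)=-I_s(0,x)>0$. For the law (1.1),

$$\Delta_s=(1-p_0)I_s-p_0D_s,\qquad I_s/D_s=r\big(h_0/\sqrt s,\ x/\sqrt s\big),$$

where $r=I_1/D_1$. Taylor's formula gives

$$I_1(a,x)=\frac{x^4}{12}\,\mathbb E\gamma_1''(a+xU),\tag{3.9}$$

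where $U$ has density $2(1-|z|)^3$ on $[-1,1]$ and variance $1/15$.

Thus $r$ extends continuously to $x=0$, with $r(a,0)=(a^2-1)e^{-a^2/2}$. The maximum of this expression is attained only at $a=\sqrt3$, and equals

$$r^*=2e^{-3/2}=p_0^*/(1-p_0^*).$$

Moreover $\limsup r\le0$ as $a+x\to\infty$. For $x\to\infty$ this follows from $I_1\le x$ and $D_1\sim\gamma_1(0)x^2$, and for bounded $x$ it follows from (3.9).

The local calculation in [14] does not exclude a discontinuous onset with a large jump. The next lemma does.

**Lemma 2.** *For all $a\ge0$ and $x>0$, one has $r(a,x)<r^*$.*

*Proof.* First suppose $x^2\le15$. Put

$$V=1+x^2/15,\qquad\eta=(V-1)/V\le\tfrac12,\qquad z=a^2/V.$$

Let $\theta_j(z)=He_{2j}(\sqrt z)/He_{2j}(0)$, where $He_n$ are the probabilists' Hermite polynomials. Mehler's formula, differentiated twice and inserted in (3.9), gives

$$r^*D_1-I_1=\frac{x^4\gamma_1(0)}{12V^{3/2}}\,\Xi,\qquad\Xi=\sum_{n\ge0}w_n\eta^n\big[r^*+e^{-z/2}\theta_{n+1}(z)\big].$$

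Here $w_n=(-1)^n\frac{(2n+1)!!}{(2n)!}\,\mathbb EHe_{2n}(\sqrt{15}\,U)$. Four integrations by parts yield

$$w_n=\frac{8\kappa_j}{75(2j-1)}\big[15j-1+\theta_j(15)\big],\qquad j=n+2,\qquad\kappa_j=\frac{(2j-1)!!}{(2j)!!}.$$

The recurrence $(2j+1)\theta_{j+1}=(4j+1-z)\theta_j-2j\theta_{j-1}$ gives

$$(w_0,\dots,w_4)=\big(1,\ 0,\ \tfrac{15}{112},\ \tfrac5{16},\ \tfrac{405}{1408}\big).$$

The inequality $|He_n(y)|\le\sqrt{n!}\,e^{y^2/4}$ [20] gives $|\theta_j(15)|\le42.6/\sqrt{\kappa_j}$. The sequence $(15j-1)\sqrt{\kappa_j}$ increases, and exceeds $47$ at $j=7$. The resulting upper bound on $w_n$ decreases, and is below $0.34$ at $j=7$. Hence $0\le w_n\le0.34$ for $n\ge5$, and

$$\sum_{n\ge4}w_n\eta^n\le0.314\,\eta^3,\qquad\sum_{n\ge2}w_n\eta^n\le0.112 .$$

Also $|e^{-z/2}\theta_j(z)|\le1$. Indeed, as a function of $\sqrt z$, it is the characteristic function of the density proportional to $k^{2j}\gamma_1(k)$.

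If $z\notin[2,9/2]$, the term $n=0$ of $\Xi$ exceeds $0.07$. The other terms sum to at least $-0.112(1-r^*)>-0.063$. So $\Xi>0$.

Otherwise write $z=3+\epsilon$, with $-1\le\epsilon\le3/2$. Then

$$r^*e^{z/2}=2e^{\epsilon/2}\ge2+\epsilon+\epsilon^2/5,\qquad\theta_1=-2-\epsilon,$$

$$15\,\theta_3=-12+18\epsilon+6\epsilon^2-\epsilon^3,\qquad105\,\theta_4=60+192\epsilon+12\epsilon^2-16\epsilon^3+\epsilon^4 .$$

Dropping nonnegative multiples of $\epsilon^2$ in the terms $n=2,3$, we get

$$e^{z/2}\,\Xi\ge\frac{\epsilon^2}5+\eta^2\Big(\frac9{56}+\frac{33}{112}\epsilon\Big)+\eta^3\Big(\frac{45}{56}+\frac{99}{112}\epsilon-0.78\,e^{\epsilon/2}\Big).$$

The last bracket is concave. It is positive at $\epsilon=0$ and $\epsilon=3/2$, and exceeds $-0.56$ at $\epsilon=-1$. Thus $\Xi>0$ for $\epsilon\ge0$. For $\epsilon<0$, using $\eta\le1/2$,

$$e^{z/2}\,\Xi\ge\eta^2\big(0.8\epsilon^2-0.58|\epsilon|+0.16\big)>0,$$

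because the discriminant is negative.

Now suppose $x\ge\sqrt{15}$. Differentiation gives

$$\partial_x(I_1-r^*D_1)\le\big[1+r^*-2r^*\gamma_1(0)x\big]-\big[2x\gamma_1(a)+\mathbb P(Z>x-a)\big].$$

The first bracket is below $0.068$, and is negative for $x\ge4.1$. For $x\le4.1$, the second bracket exceeds $0.08$: use its first term if $a\le2.7$ and its second term if $a\ge2.7$. So $I_1-r^*D_1$ decreases and stays negative. ∎

**Theorem 3.** *Let the fields have the law (1.1).*

*(a) If $p_0\ge p_0^*$, the onset is continuous for all $\xi$, $T\ge0$ and $h_0$, and for every Gaussian broadening of the peaks. If $p_0<p_0^*$, it is first order for a suitable broadening and all sufficiently small $T+\xi'(1)>0$.*

*(b) For the SK model with unbroadened peaks, there is $p_1<p_0^*$ with the following property. For $p_0>p_1$ and all $J$, $T\ge0$ and $h_0$, the onset is continuous and $M=O(\sqrt{J_0-J_c})$.*

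*(c) For the same model, if $p_0$ is below an absolute positive constant, then at every $T\ge0$ some $h_0$ gives a first-order onset.*

The bound in (b) excludes a multicritical point at $p_0^*$. The fourth-order point of [14] would have $M\sim\text{const}\,(J_0-J_c)^{1/6}$.

*Proof.* (a) Apply Theorem 2, using Lemma 2 and $r(\sqrt3,0)=r^*$.

(b) By scaling, take $J^2+T^2=1$. Let $\lambda$ be the measure in (3.5), and let $\omega$ be the probability measure proportional to $D_s(x)\lambda(ds)$. We claim that

$$\bar r:=\sup\int r\big(h_0/\sqrt s,\ x/\sqrt s\big)\,\omega(ds)<r^*,\tag{3.10}$$

where the supremum is over $J,T,h_0,p_0$ and $x>0$.

Suppose that a sequence of these integrals tends to $r^*$. By Lemma 2 and the behaviour of $r$ at infinity,

$$(h_{0,n},x_n)/\sqrt s\longrightarrow(\sqrt3,0)\quad\text{in }\omega_n\text{-probability}.$$

Since $D_s(x)$ decreases in $s$, we have $\int s\,d\omega_n\le\int s\,d\lambda_n\le1$. Hence $h_{0,n}$ is bounded and $x_n\to0$. Pass to a subsequence along which the parameters converge and the profiles tend to $\phi=c+\int\psi_s\,d\lambda$.

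The ratio $12D_s(x_n)/x_n^4$ is at most $\gamma_1(0)s^{-3/2}$, and converges to it locally uniformly. By (3.4), $\omega_n$ converges to the normalization of $s^{-3/2}\lambda(ds)$. Therefore $\lambda$ is a point mass $\delta_s$.

If the limiting temperature is positive, this contradicts (3.7). Otherwise $J=1$, and (3.8) forces $s\ge q$ for every $q<1$. The limiting zero-temperature model then satisfies

$$F(0)=\mathbb E\phi(h)\ge\mathbb E\psi_1(h).$$

But $F(0)$ is at most its value at any temperature $T'>0$. Test (2.5) there with $\mu=\delta_{1-T'^2}$. By (3.1),

$$F(0)\le\mathbb E\psi_{1-T'^2+T'^2\Sigma}(h)+\frac{T'^3}4=\mathbb E\psi_1(h)-\Big(1-\frac{\pi^2}{12}\Big)\rho_1(0)T'^2+o(T'^2).$$

This is a contradiction, and (3.10) follows.

Set $p_1=\bar r/(1+\bar r)$. For $p_0>p_1$, the right side of (3.5) is at most a negative multiple of $\int D_s(x)\,d\lambda$. This gives (2.3), and also

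$$F(x)-F(0)\le\tfrac12\chi x^2-c'x^4$$

for small $x$, with $c'>0$. A small maximizer of (2.2) therefore satisfies $2c'x^2\le1/J_c-1/J_0$.

(c) Again take $J^2+T^2=1$. Since $\gamma_s(h_0)\le Cs/h_0^3$, Lemma 1 gives $\chi\le C(p_0+h_0^{-3})$. By (3.6), $F(2h_0)-F(0)\ge h_0-C$. So (2.3) fails at $x=2h_0$ when $h_0$ is large and $p_0h_0$ is small. ∎

### D. Tricritical points with broken replica symmetry

**Theorem 4.** *Consider the SK model with the law (1.1). For every sufficiently small $p_0\ge0$, there is an open set of values of $(T/J,h_0/J)$, with $T>0$, on which the following hold.*

*(a) For all $x$ in a fixed neighbourhood of zero, the Parisi measure consists of two atoms and a positive density on the interval between them.*

*(b) One has $F(x)=F(0)+\frac12\chi x^2+b_4x^4+b_6x^6+O(x^8)$, with $b_6<0$. The coefficient $b_4$ changes sign across a nonempty smooth curve.*

*(c) The onset is continuous where $b_4\le0$. It is first order where $b_4>0$, with a jump of order $\sqrt{b_4}$. On the curve, $M\sim\mathrm{const}\,(J_0-J_c)^{1/4}$.*

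Thus both phases that meet at these tricritical points have full RSB.

*Proof.* We find a point where the RS tricritical line crosses the AT line. We then construct the exact solution near that point and continue the tricritical line.

Set $T=1$, $L=J^2$, $t=x^2$ and $g(t)=F(\sqrt t)$. Use the time $\tau=L(1-q)$, in which $\zeta$ is nonincreasing. Write $\langle f\rangle_\tau$ for $L$ times the expectation of $f$ at time $\tau$, along the diffusion $Y$ started from $h+x$. Define

$$G=\tau-\langle1-u^2\rangle,\qquad A=\langle u_{yy}^2\rangle,\qquad B=\langle u_y^3\rangle .$$

The first variation of (2.5) is $(2L)^{-1}\int\delta\zeta\,G\,d\tau$ [16]. Itô's formula gives (see [9, Lemma 2.1])

$$G'=1-\langle u_y^2\rangle,\qquad G''=A-2\zeta B,$$

$$-(A'-2\zeta B')=W:=\big\langle u_{yyy}^2-12\zeta u_yu_{yy}^2+6\zeta^2u_y^4\big\rangle.\tag{3.11}$$

Let $K=\operatorname{sech}^2$. If $\zeta=0$ beyond $\tau_0$, then $Y$ at time $\tau_0$ has the law of $h+x+\sqrt vZ$, where $v=L-\tau_0$. Let $P$ be $L$ times the symmetrized density of this law. It is smooth in $t$, and $\partial_{\tau_0}P=-\frac12P''$. Put

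$$a_j=\int PK^j,\qquad d_j=\int P''K^j=4j^2a_j-2j(2j+1)a_{j+1}.$$

The RS choice is $\zeta=\mathbf 1_{\tau<\tau_0}$, for which $u=\tanh$ on $[0,\tau_0]$. Its stationarity equation is $\tau_0=a_1$, and its AT parameter is $\alpha=a_2-1$.

*Step 1: the crossing point.* Take $p_0=t=0$ and let $K_v=K*\gamma_v$. The RS equation becomes $L=v/(1-K_v(h_0))$, and $d_1=LK_v''(h_0)$.

Since $K''$ changes sign twice, $K_v''$ has at most two real zeros counted with multiplicity [21]. It therefore has exactly one positive zero $h_0(v)$, and $K_v'''(h_0(v))>0$.

On this curve $a_2=\frac23a_1$. Hence $k=K_v(h_0(v))$ is at most $2/3$ by the Cauchy–Schwarz inequality, and

$$\alpha=\frac{2vk}{3(1-k)}-1 .$$

This tends to $-1$ as $v\to0$. As $v\to\infty$, we have $h_0(v)\sim\sqrt v$ and $k\sim2\gamma_1(1)/\sqrt v$, so $\alpha\to\infty$. Let $v_*$ be the largest zero of $\alpha$, and call the corresponding parameters the *base point*. There

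$$d_1=0,\qquad a_2=1,\qquad a_1=\tau_0=\tfrac32,\qquad L=v+\tfrac32,\qquad v\ge\tfrac34 .$$

*Step 2: inequalities at the base point.* The function $e^{y^2/2v}P''$ is a sum of two exponentials with quadratic coefficients, so it has at most five real zeros. It is even, and thus has at most two positive zeros.

Since $\int P''=\int P''K=0$, the function $P''$ has signs $+,-,+$ on $(0,\infty)$, changing at points $y_1<y_2$. Therefore

$$d_2=\int P''\,\big(K-K(y_1)\big)\big(K-K(y_2)\big)>0 .$$

Also $P''(0)\ge0$, which means $h_0\ge\sqrt v$. It follows that $P\le L\gamma_1(1)/\sqrt v$. To see this, move the two arguments $y\pm h_0$ toward zero until they are $2\sqrt v$ apart, and use $\cosh z\le e^{z^2/2}$.

As $\gamma_1(1)<1/4$, the identity $a_1=3/2$ gives $v+3/2>3\sqrt v$. Together with $v\ge3/4$, this forces $v>5$. Consequently

$$P''\le Lr^*\gamma_1(0)v^{-3/2}<\tfrac18,\qquad d_2\le\tfrac16,\qquad d_3\le\tfrac2{15}.$$

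Thus $a_3=(16-d_2)/20$ lies in $[\frac{19}{24},\frac45]$. At time $\tau_0$,

$$\zeta_0:=\frac A{2B}=\frac{2(1-a_3)}{a_3}\in\Big[\frac12,\frac{10}{19}\Big].$$

With $\zeta=\zeta_0$ and $a_4=(36a_3-d_3)/42$, we find

$$W=48a_3-80+(36+48\zeta_0+6\zeta_0^2)a_4\ge\frac{116}{35}-\frac{24}7a_3-\frac15>0.\tag{3.12}$$

Here we used $\zeta_0a_3=2(1-a_3)$, $\zeta_0^2a_3\ge1/5$ and $36+48\zeta_0+6\zeta_0^2<63$.

Next, $h_0\le v$. Otherwise $K(y)\le2e^{-y}$ would give $3/(2v+3)=k\le2e^{-v/2}$, which is false for $v>5$. Hence $P/\cosh$ decreases in $|y|$.

At time $\tau_0-s$, the symmetrized density of $Y$, multiplied by $L$, is $e^{-s/2}\cosh y$ times $\gamma_s*(P/\cosh)$. The last factor also decreases in $|y|$. So, with $\zeta=1$,

$$G''(\tau_0-s)=e^{-s/2}\int\big[\gamma_s*(P/\cosh)\big]\big(4\operatorname{sech}^3-6\operatorname{sech}^5\big)<0\qquad(0\le s\le\tau_0).\tag{3.13}$$

Indeed, the second factor changes sign once on $(0,\infty)$, from negative to positive, and its integral over $\mathbb R$ is $-\pi/4$.

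Finally, $\kappa(x)=\mathbb EK_v(h+x)$ satisfies $\kappa''(0)=0$ and $\kappa''''(0)=-6d_2/L<0$. The kernel $K_v$, a convolution of logistic and Gaussian densities up to a factor, is variation diminishing [21]. So $\kappa-c$ has at most four sign changes for every constant $c$. If $\kappa(x)\ge\kappa(0)$ for some $x>0$, a constant slightly below $\kappa(0)$ would give six. Hence

$$\kappa(x)<\kappa(0)\qquad(x\ne0).\tag{3.14}$$

*Step 3: the Parisi measure near the base point.* Let $(L,h_0,p_0,t)$ vary. We seek $\zeta$ equal to $1$ before $\tau_0-\delta$ and to $0$ after $\tau_0$. In between, write $\zeta(\tau_0-\delta+\delta r)=\hat\zeta(r)$, with $\hat\zeta\in C[0,1]$. We impose

$$\hat\zeta=A/2B,\qquad G(\tau_0)=0,\qquad G'(\tau_0)=0.\tag{3.15}$$

On $0\le r\le1$, the function $u$ and the scaled density $\varrho$ solve

$$u_r=\delta\big(\tfrac12u_{yy}+\hat\zeta uu_y\big),\quad u|_{r=0}=\tanh;\qquad-\varrho_r=\delta\big(\tfrac12\varrho_{yy}-\hat\zeta(u\varrho)_y\big),\quad\varrho|_{r=1}=P .$$

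All spatial derivatives of the data are bounded, respectively integrable. Differentiating in $y$ and in the parameters gives linear equations of the same type, with sources of lower order. The maximum principle, $L^1$ contraction and Gronwall's lemma bound their solutions uniformly in $\delta\in[0,1]$. Thus the equations (3.15) are smooth in all their arguments, up to $\delta=0$.

At the base point and $\delta=0$, the derivative of the first two equations in $(\hat\zeta,\tau_0)$ is triangular. Its diagonal entries are the identity and $1+d_1/2=1$. The implicit function theorem solves these two equations. At $\delta=0$ it returns the RS value of $\tau_0$, and $-G'(\tau_0)=\alpha$.

At the base point, $\partial_\delta u|_{r=1}=-(1-\zeta_0)K\tanh$. The second equation then gives

$$\partial_\delta\tau_0=2(1-\zeta_0)(a_1-a_2)=1-\zeta_0 .$$

Consequently

$$\partial_\delta\big[-G'(\tau_0)\big]=-(1-\zeta_0)\big(6a_3-4+\tfrac12d_2\big)=-4(1-\zeta_0)(1-a_3)<0 .$$

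So (3.15) has a solution for small $\alpha\ge0$. It is smooth up to $\alpha=0$, and $\delta$ is comparable to $\alpha$.

This solution is the Parisi measure. On the middle interval, $0<\zeta<1$, and $\zeta'=-W/2B<0$ by (3.11) and (3.12). There $G=G'=0$. Beyond that interval $G''=A\ge0$, so $G\ge0$. Before it $G''<0$, by (3.13) and continuity, so $G\le0$. Every admissible first variation is therefore nonnegative, and convexity gives optimality. This proves the structure asserted in (a) wherever $\alpha>0$.

*Step 4: the Landau coefficients.* Let $g_{RS}$ be the value of the RS functional

$$\mathbb E\ln2\cosh\big(h+x+\sqrt{L-\tau_0}\,Z\big)+\tau_0^2/4L$$

at its stationary point. Differentiation gives

$$g_{RS}''(0)=\frac{d_1(1-d_1)}{6L(2+d_1)} .$$

At the base point $\partial_t\tau_0=0$ for the RS solution. Hence, at that point,

$$g_{RS}'''(0)=-\frac{d_2}{20L}<0,\qquad\partial_t\alpha=\frac{d_2}2>0 .$$

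The exact and RS functions $\zeta$ differ only within $O(\alpha)$ of the RS value of $\tau_0$. There the RS function $G$ is $O(\alpha^2)$. Convexity gives $0\le g_{RS}-g\le C\alpha^3$. By smoothness,

$$g=g_{RS}-\beta\alpha^3\qquad(\alpha\ge0),$$

with $\beta$ smooth and nonnegative. At the base point $g'''=g_{RS}'''-6\beta(\partial_t\alpha)^3<0$. Thus $g'''<0$ on a fixed interval $[0,t_1]$, for all nearby parameters with $\alpha\ge0$ at $t=0$.

For $p_0=0$, use $(v,h_0)$ as coordinates, with $v$ the RS value. They are valid because $\partial_vK_v(h_0)=0$ at the base point. At fixed $v$ and $t=0$, we have $\partial_{h_0}d_1>0$ there. We also have $\partial_{h_0}\alpha<0$, since

$$\alpha+1=v\,(K^2*\gamma_v)(h_0)\big/\big(1-K_v(h_0)\big).$$

At the base point, therefore,

$$\partial_{h_0}g''(0)=\partial_{h_0}g_{RS}''(0)-6\beta(\partial_t\alpha)^2\,\partial_{h_0}\alpha>0 .$$

For $v$ slightly above $v_*$, we have $\alpha>0$ at $h_0(v)$. The AT line thus lies at a larger value of $h_0$. On that line $g''(0)=g_{RS}''(0)$ is positive, and it tends to zero as $v\downarrow v_*$.

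Decreasing $h_0$ from the AT line now reaches a simple zero of $b_4=g''(0)/2$, inside the region $\alpha>0$. These zeros form a smooth curve, which persists for small $p_0$ by the implicit function theorem. Since $\partial_t\alpha>0$, this proves (a) and (b) near the curve.

*Step 5: global stability.* At the base point, use the RS minimizer for $x=0$ as a trial measure at every $x$. Together with (3.14), this gives

$$\frac{F(x)-F(0)}{x^2}\le\frac\chi2-\epsilon\qquad(x^2\ge t_1)$$

for some $\epsilon>0$. By continuity, the inequality persists nearby with $\epsilon/2$.

The onset is therefore decided by $[g(t)-g(0)]/t$ on $[0,t_1]$. This function has a negative second derivative, and its slope at zero is $b_4$. For $b_4\le0$, its supremum is approached only as $t\to0$. For small $b_4>0$, it is attained at a point $t$ of order $b_4$. When $b_4=0$, maximizing (2.2) gives

$$x^4\sim\frac{1/J_c-1/J_0}{6|b_6|}.$$

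This proves (c). ∎

## 4. Conclusion

The Parisi equation preserves Gaussian mixtures. As a result, a continuity criterion for the exact ferromagnetic onset can be read from the zero-temperature RS calculation, with no knowledge of the Parisi measure.

For trimodal fields, this gives the constant $p_0^*$ of [14] an exact meaning. It is the sharp threshold over all even mixed $p$-spin models and all Gaussian broadenings. For the unbroadened SK model the threshold is strictly lower, and the fourth-order point predicted at $p_0^*$ is an artifact of replica symmetry. For small $p_0$, first-order transitions survive at every temperature, and tricritical points survive inside the phase with full RSB.

We have not computed the exact SK threshold. Theorem 4 is local near the AT instability, so it does not count the tricritical points on a given boundary or reach $T=0$. The results concern the onset of order in infinite-range models, and they do not exclude further transitions inside the ferromagnetic phase.
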